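# Minimum Leader Sets of $k$-distant Trees: Exact for $k\le 3$ and Within One Leader for Every Fixed $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum number of leaders needed for Laplacian controllability of an unweighted tree. Dai found four families of minimal perfect critical sets (MPCSs) in lobsters and based a heuristic on them. We give a deterministic polynomial-time algorithm that finds a minimum leader set of every 3-distant tree, and hence of every lobster. For every fixed $k$, a polynomial-time algorithm finds a leader set of a $k$-distant tree with at most one vertex more than the minimum. Both rest on a structure theorem: every MPCS either belongs to one of finitely many eigenvalues determined by $k$, or contains both ends of the spine. When $k$ is unbounded, the problem is NP-hard, even on spiders. It has a 2-approximation on all trees, and every smaller constant ratio is Unique-Games-hard.

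## 1. Introduction

In a leader–follower network, a few agents receive external commands and the others react only to their neighbors. Each leader needs its own control channel, so one wants to control the network with as few leaders as possible. This paper asks whether a smallest set of leaders can be found efficiently when the network is a tree, and how the answer depends on how far the tree is from a path.

### 1.1 Graphical Model and Notations

Let $T=(V,E)$ be an unweighted tree with $n\ge2$ vertices and Laplacian $L$. We write $L[U]$ for the principal submatrix on $U\subseteq V$. Eigenvectors are nonzero, and they are eigenvectors of $L$ unless another matrix is named. The *equation at $u$* is $(Lx)(u)=\lambda x(u)$.

A set $Z\subseteq V$ is a *leader set* if the followers $u\notin Z$, which obey $\dot x(u)=-(Lx)(u)$, are controllable with the states on $Z$ as inputs. The minimum size of a leader set is $\ell(T)$.

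The tree is *$k$-distant* if every vertex is within distance $k$ of some path $v_1v_2\cdots v_s$, called the *spine*. We do not need the spine to be a longest path. A spine can be found by trying all pairs of ends. Caterpillars are 1-distant and lobsters are 2-distant. A *spider* consists of paths, its *legs*, attached to one central vertex.

### 1.2 Literature Review

The model is due to Tanner [1]. Olshevsky [2] proved that minimal controllability of general linear systems is hard to approximate within a logarithmic factor. Symmetry as an obstruction was studied in [3], paths and cycles in [4], criteria for trees in [5], and spiders in [6, 7]. Zero forcing [8] characterizes the leader sets that work for a whole class of weighted matrices, which is a stronger requirement than ours.

Dai, Yu and Xie [6] recast leader selection as the problem of meeting every MPCS. They also determined when two pendant paths at one vertex contain an MPCS. Dai [9] applied this approach to Cayley trees and to a scale-free network.

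The closest work is Dai [10]. It exhibits four families of MPCSs in lobsters whose spine carries pendant paths of length one or two, and gives an algorithm based on them. In experiments the algorithm finds a leader set with frequency above 0.98. It can fail, its output is not proved to be minimum, and the remaining MPCSs are left open.

We prove the following.

- For every $k$, an MPCS of a $k$-distant tree that misses an end of the spine belongs to an explicit finite set of eigenvalues (Theorem 1).
- A leader set of size at most $\ell(T)+1$ can be found in time $f(k)n^{O(1)}$ (Theorem 2).
- For $k\le3$, a minimum leader set can be found in polynomial time (Theorem 3). The exponent is a large constant, which we have not tried to optimize.
- On arbitrary trees there is a polynomial-time 2-approximation (Theorem 4). Already on spiders, the problem is NP-hard and every smaller constant ratio is Unique-Games-hard (Theorem 5).

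We know of no earlier algorithm with these guarantees, even for lobsters. Cutting and recombining eigenvectors of a tree at a zero entry is a classical device of Parter and Fiedler [11, 12]. The tables in Section 3.1 follow the standard scheme for dynamic programming on trees [13].

### 1.3 Preliminary Results

We use the following form of the Popov–Belevitch–Hautus test; see [10, Proposition 1].

**Proposition 1.** A set $Z$ is a leader set if and only if no eigenvector vanishes on $Z$.

Equivalently, $[E_Z,LE_Z,\dots,L^{n-1}E_Z]$ has rank $n$, where $E_Z$ consists of the columns of the identity indexed by $Z$. So a proposed leader set can be tested in polynomial time.

Section 2 proves the structure theorem. Section 3 gives the algorithms for bounded $k$, and Section 4 treats unbounded $k$. Section 5 concludes.

## 2. MPCSs of $k$-distant Trees

### 2.1 Definitions

**Definition 1** ([6, 10]). An *MPCS* is an inclusion-minimal support of an eigenvector.

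Deleting the edges of the spine leaves rooted trees $H_1,\dots,H_s$, called *bushes*, where $H_i$ has root $v_i$. A vertex off the spine together with its descendants is a *branch*. The *parent* of a branch is the parent of its root. We identify these trees with their vertex sets. The set of positions *occupied* by $Z\subseteq V$ is
$$W(Z)=\{i: Z\cap H_i\ne\emptyset\}.$$

For a rooted tree $B$, let $L_B$ be its Laplacian with 1 added to the diagonal entry of the root. If $B$ is a branch, then $L[B]=L_B$.

A rooted tree is *asymmetric* if no vertex has two children with isomorphic rooted subtrees. The number $a_j$ of asymmetric rooted trees with at most $j$ levels satisfies $a_1=1$ and $a_{j+1}=2^{a_j}$, so it is finite. Let $C=C(k)$ be the largest order of one with at most $k+1$ levels. An asymmetric bush has at most $C$ vertices.

**Definition 2.** Let $\Lambda=\Lambda_k$ be the finite set of all eigenvalues of the matrices $L_B$, where $B$ is asymmetric with at most $k$ levels.

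For example, $\Lambda_1=\{1\}$ and $\Lambda_2=\{1,(3\pm\sqrt5)/2\}$.

**Definition 3.** A set $Z$ is *admissible* if no eigenvector with eigenvalue in $\Lambda$ vanishes on $Z$. The minimum size of an admissible set is $\ell_0$.

Every leader set is admissible, so $\ell_0\le\ell(T)$.

### 2.2 The remaining critical sets

Definition 2 has the following immediate consequence.

(∗) If $Lx=\lambda x$ with $\lambda\notin\Lambda$, and $x$ vanishes at the parent of an asymmetric branch, then $x$ vanishes on that branch.

**Lemma 1.** Let $Z$ be admissible.

(a) Every branch or bush that misses $Z$ is asymmetric.

(b) An eigenvector that vanishes on $Z$ vanishes on every bush that meets $Z$.

**Proof.** (a) Otherwise choose in it two isomorphic branches $B,B'$ with a common parent, as far from the spine as possible. Then $B$ is asymmetric. Take an eigenvector $y$ of $L_B$, and put $y$ on $B$, $-y$ on $B'$ and zero elsewhere. This is an eigenvector with eigenvalue in $\Lambda$ that vanishes on $Z$, a contradiction.

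(b) Let $x$ be the eigenvector. Its eigenvalue is not in $\Lambda$. We show by induction from the leaves that if the branch with root $u$ meets $Z$, then $x$ vanishes on it and at its parent.

First, $x(u)=0$, since either $u\in Z$ or a child branch meets $Z$. Next, $x$ vanishes on the child branches that meet $Z$ by induction, and on the others by (a) and (∗). Finally, the equation at $u$ gives a zero at the parent. The same argument without the last step applies to $u=v_i$. ∎

Let $\Gamma$ be the set of $\lambda\notin\Lambda$ that have an eigenvector $x^\lambda$ vanishing on all bushes that are not asymmetric. Then $|\Gamma|\le n$. Put
$$N_i=\{\lambda\in\Gamma:x^\lambda(v_i)=0\},\qquad N(Q)=\bigcap_{i\in Q}N_i,\qquad N(\emptyset)=\Gamma .$$
Part (a) below shows that these sets are well defined.

**Theorem 1.** Let $T$ be $k$-distant.

(a) For $\lambda\in\Gamma$, the vector $x^\lambda$ is unique up to a scalar. It is nonzero at $v_1$, at $v_s$, and at one or both of any two consecutive spine vertices.

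(b) An admissible set $Z$ is a leader set if and only if $N(W(Z))=\emptyset$. In particular, $Z\cup\{v_1\}$ is a leader set.

(c) Every MPCS is the support either of an eigenvector with eigenvalue in $\Lambda$ or of some $x^\lambda$.

(d) For $i<j$ we have $|N_i\cap N_j|\le C(j-i-1)$. Moreover, the set
$$\Gamma_0=\bigcup_{0<j-i\le24}(N_i\cap N_j)$$
has size at most a constant $\gamma=\gamma(k)$.

**Proof.** (a) Let $Lx=\lambda x$, where $x$ vanishes on the bushes that are not asymmetric. If $x(v_i)=0$, then $x$ vanishes on $H_i$ by (∗). The equation at $v_i$ then reads $x(v_{i-1})+x(v_{i+1})=0$, with missing terms omitted. So a zero at an end of the spine, or two consecutive zeros, forces $x=0$. In particular $x$ is determined by $x(v_1)$.

(b) By Lemma 1, an eigenvector vanishing on $Z$ is a multiple of some $x^\lambda$ with $\lambda\in N(W(Z))$. Conversely, such an $x^\lambda$ vanishes on all occupied bushes, as shown in (a). The last assertion follows from $N_1=\emptyset$.

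(c) Let $S$ be an MPCS. If $S$ contains the support of an eigenvector with eigenvalue in $\Lambda$, it equals that support. Otherwise $V\setminus S$ is admissible, and the proof of (b) applies.

(d) For $j=i+1$ use (a). Otherwise let $R$ be the union of the asymmetric bushes strictly between positions $i$ and $j$. For $\lambda\in N_i\cap N_j$, the vector $x^\lambda$ vanishes at all neighbors of $R$ outside $R$. It is nonzero at $v_{i+1}$, which therefore lies in $R$. Hence $\lambda$ is an eigenvalue of $L[R]$, a matrix of order at most $C(j-i-1)$. Its entries are integers of absolute value at most $C+1$, so only boundedly many such matrices arise for $j-i\le24$. ∎

For a lobster, every MPCS that misses an end of the spine thus belongs to $\lambda=1$ or to a root of $(\lambda-1)(\lambda-2)=1$. The latter equation was obtained in the proof of [10, Theorem 5] under assumptions on the degrees and the attached paths. No such assumptions are needed here.

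## 3. Minimum Leader Sets of $k$-distant Trees

### 3.1 Within one leader for every fixed $k$

A *part* is a set $U\subseteq V$ with a *boundary vertex* $p\notin U$ such that every edge leaving $U$ ends at $p$. We use two kinds: unions of branches with a common parent, and the sets
$$U_i=H_1\cup\dots\cup H_i\qquad(0\le i<s),$$
with boundary vertex $v_{i+1}$.

A *$\lambda$-solution* on $U$ is a vector $x$ on $U\cup\{p\}$ that satisfies the equations at all vertices of $U$. If $b$ is the indicator vector of the neighbors of $p$ in $U$, this says $(L[U]-\lambda I)x_U=x(p)b$. The *boundary pair* of $x$ is $\partial x=(x(p),b^Tx_U)$. Since $L[U]$ is symmetric, any two $\lambda$-solutions satisfy
$$x(p)\,b^Ty_U=y(p)\,b^Tx_U. \tag{1}$$
So, for fixed $\lambda$, all boundary pairs lie on one line through the origin.

Call $Y\subseteq U$ *valid* if, for each $\lambda\in\Lambda$, every nonzero $\lambda$-solution vanishing on $Y$ has $\partial x\ne0$. The *state* of a valid $Y$ is the set of $\lambda\in\Lambda$ for which some nonzero $\lambda$-solution vanishes on $Y$.

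We also count $U_s=V$ as a part, with no boundary vertex and $\partial x=0$. Its valid subsets are the admissible sets, and their state is empty. If $U\subseteq U'$ are parts and $Y$ is valid in $U'$, then $Y\cap U$ is valid in $U$, because a solution with zero boundary pair extends by zero.

**Lemma 2.** Let $U\subseteq U'$ be parts and $X\subseteq U'\setminus U$. Let $Y,Y'$ be valid in $U$ with the same state. If $Y\cup X$ is valid in $U'$, then so is $Y'\cup X$, and the two sets have the same state.

**Proof.** We may assume $\emptyset\ne U\ne V$. Let $\lambda\in\Lambda$, and let $x$ be a nonzero $\lambda$-solution on $U'$ vanishing on $Y\cup X$.

If the boundary pair of $x$ at $U$ is zero, then $x$ vanishes on $U$, and hence on $Y'\cup X$. Otherwise $\lambda$ lies in the common state. By (1) and validity, there is a solution on $U$ that vanishes on $Y'$ and has the same boundary pair as $x$. Substitute it for $x$ on $U$.

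In both cases we obtain a nonzero $\lambda$-solution on $U'$ that vanishes on $Y'\cup X$ and has the same boundary pair at $U'$ as $x$. The same holds with $Y$ and $Y'$ exchanged, which proves both claims. ∎

**Theorem 2.** Every $k$-distant tree satisfies $\ell_0\le\ell(T)\le\ell_0+1$. A minimum admissible set, and hence a leader set of size at most $\ell(T)+1$, can be found in time $f(k)n^{O(1)}$. The exponent does not depend on $k$.

**Proof.** The upper bound is Theorem 1(b). Validity and states can be computed by Gaussian elimination over the fixed number fields $\mathbb Q(\lambda)$, $\lambda\in\Lambda$.

A *table* for a part contains a smallest nonempty valid subset for each state that has one. It also contains $\emptyset$ if that is valid. So it has at most $2^{|\Lambda|}+1$ entries. We compute tables from the leaves upward by two operations:

- Add one branch to a union of branches with the same parent. The candidates are the unions of one entry from each table.
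- Add a vertex $u$ off the spine to the union of all its child branches. The candidates are the entries, with or without $u$.

By Lemma 2, any valid set can be turned into a candidate without increasing its size, changing its state, or changing whether it is empty. So the candidates contain a table. Let $\mathcal R_i$ consist of the entries for $H_i\setminus\{v_i\}$, each with or without $v_i$.

Now build a layered digraph $D$ with nodes $(i,\sigma)$, where $0\le i\le s$ and $\sigma$ is a state. Each node keeps one valid set $Y\subseteq U_i$ of state $\sigma$. The source, in layer 0, keeps $\emptyset$. For a node $(i-1,\sigma)$ with set $Y$, and each $X\in\mathcal R_i$ such that $Y\cup X$ is valid in $U_i$ with some state $\tau$, add an arc to $(i,\tau)$ with label $X$ and length $|X|$. By Lemma 2 the arcs do not depend on the choice of $Y$. The sink is $(s,\emptyset)$.

The union of the labels on a source–sink path is admissible. Conversely, let $Z$ be admissible. Replacing each $Z\cap(H_i\setminus\{v_i\})$ by a table entry gives the following.

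(∗∗) Some source–sink path has label union $Z'$ with $|Z'|\le|Z|$ and $W(Z')=W(Z)$.

A shortest source–sink path therefore gives a minimum admissible set. ∎

From now on, delete from $D$ all nodes and arcs that are not on a shortest source–sink path. We identify a path with the union of its labels. Every source–sink path is then a minimum admissible set, and any two paths with the same ends have the same size.

### 3.2 Three lemmas for $k\le3$

A tree that is $k$-distant for some $k\le 3$ is 3-distant, so we fix $k=3$. It remains to decide whether some minimum admissible set is a leader set. There may be exponentially many to consider. We show that when there are many, some leaders can be moved along the spine, and that this freedom suffices to make $N(W(Z))\setminus\Gamma_0$ empty.

The asymmetric rooted trees with at most three levels are:

- the paths $B_1,B_2,B_3$ with one, two and three vertices, rooted at an end;
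- the tree $B_4$ whose root has child subtrees $B_1$ and $B_2$.

Thus $C=1+1+2+3+4=11$. The polynomials $\phi_c=\det(L_{B_c}-\lambda I)$ are
$$\phi_1=1-\lambda,\qquad \phi_2=1-3\lambda+\lambda^2,\qquad \phi_3=1-6\lambda+5\lambda^2-\lambda^3,$$
$$\phi_4=1-8\lambda+14\lambda^2-7\lambda^3+\lambda^4 .$$
Up to sign, they are the minimal polynomials of $\mu_c=2-2\cos\theta_c$, where $\theta_1,\dots,\theta_4$ are $\pi/3,\ \pi/5,\ \pi/7,\ 2\pi/15$. The diagonal entries $g_c$ of $(L_{B_c}-\lambda I)^{-1}$ at the root are
$$g_1=1/\phi_1,\qquad g_2=\phi_1/\phi_2,\qquad g_3=\phi_2/\phi_3,\qquad g_4=\phi_1\phi_2/\phi_4 .$$
Put $h_c=1-g_c$. Substitution gives the following values, each correct to within $0.01$.

| $\mu$ | $2-\mu$ | $h_1(\mu)$ | $h_2(\mu)$ | $h_3(\mu)$ | $h_4(\mu)$ |
|---|---|---|---|---|---|
| $\mu_1$ | $1$ | pole | $1$ | $0$ | $1$ |
| $\mu_2$ | $1.62$ | $-0.62$ | pole | $1$ | $1$ |
| $\mu_3$ | $1.80$ | $-0.25$ | $-0.80$ | pole | $5.05$ |
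| $\mu_4$ | $1.83$ | $-0.21$ | $-0.62$ | $-3.78$ | pole |

The first lemma joins the left side of one admissible set to the right side of another, using one extra vertex that has many possible places.

**Lemma 3.** Let $1\le\alpha<\beta\le s$ and $J=\{\alpha+1,\dots,\beta-1\}$. Let $Z'$ be admissible with $W(Z')\cap J=\emptyset$. There is a set $A\subseteq J$, meeting every 12 consecutive positions of $J$, such that
$$(Z'\cap U_\alpha)\cup\{v_j\}\cup(Z\setminus U_\alpha) \tag{2}$$
is admissible for every $j\in A$ and every admissible $Z$ with $W(Z)\cap J=\emptyset$.

**Proof.** Put $Y=Z'\cap U_\alpha$, and write $x_i=x(v_i)$. For $\mu\in\Lambda$, call a $\mu$-solution $x$ on $U_{\beta-1}$ *crossing* if it vanishes on $Y$ and $(x_\alpha,x_{\alpha+1})\ne(0,0)$. The set $Y$ is valid in $U_i$ for $\alpha\le i<\beta$. Hence a crossing solution has no two consecutive zeros among $x_\alpha,\dots,x_\beta$.

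Suppose that a crossing $\mu$-solution $x$ exists. We claim that $\mu$ is not an eigenvalue of $L_B$ for any branch $B$ with parent $v_i$, $i\in J$. Suppose that $y$ is a corresponding eigenvector of $L_B$. It is nonzero at the root of $B$, since otherwise it extends by zero to an eigenvector vanishing on $Z'$. Applying (1) on the part $B$, with $y(v_i)=0$, gives $x_i=0$. So $x_{i-1}\ne0$. Take $x$ on $U_{i-1}$, the multiple of $y$ with root value $-x_{i-1}$ on $B$, and zero elsewhere. This is a $\mu$-eigenvector vanishing on $Z'$, a contradiction.

The bushes at positions in $J$ are asymmetric by Lemma 1. By the claim we can eliminate their branches, which gives
$$x_{i-1}+x_{i+1}=f_i(\mu)x_i,\qquad f_i(\mu)=2-\mu+\sum_c h_c(\mu)\qquad(i\in J). \tag{3}$$
The sum is over the types $B_c$ attached to $v_i$, each of which occurs at most once.

By (1) and (3), all crossing $\mu$-solutions have the same zeros in $J$. If one exists, it can be chosen over $\mathbb Q(\mu)$. So the conjugates of $\mu$ also have crossing solutions, with the same zeros. Let $M$ be the set of $c\in\{1,2,3,4\}$ for which $\mu_c$ has a crossing solution, and let $O_c\subseteq J$ be its set of zeros. By the claim, no type $B_c$ with $c\in M$ is attached at a position in $J$. Put
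$$A=J\setminus\bigcup_{c\in M}O_c .$$

By (3), two elements of $O_c$ at distance 2 require $f_i(\mu_c)=0$ at the position between them. The table excludes this: in no row does the first entry plus a subset of the finite $h$-entries give zero. So $O_c$ has at most 4 elements among any 12 consecutive positions. Two elements at distance 3 require $f_i(\mu_c)f_{i+1}(\mu_c)=1$ at the positions between them. We now count the elements of $\bigcup_{c\in M} O_c$ among 12 consecutive positions.

- If $|M|\le2$, there are at most 8.
- If $|M|=3$, only the remaining type can be attached. If that type is $B_4$, then all $f_i(\mu_3)>1$. Otherwise all $|f_i(\mu_4)|>1$. So the elements of one $O_c$ are at least 4 apart, and there are at most $4+4+3=11$.
- If $|M|=4$, nothing is attached and $f_i(\mu_c)=2\cos\theta_c$. The zeros have spacings $3,5,7,15$, so there are at most $4+3+2+1=10$.

Thus $A$ meets every 12 consecutive positions of $J$.

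Finally, suppose that an eigenvector $x$ with eigenvalue in $\Lambda$ vanishes on (2). Since $x_j=0$ and $j\in A$, its restriction is not crossing. So $x_\alpha=x_{\alpha+1}=0$, and validity of $Y$ makes $x$ zero on $U_\alpha$. Then $x$ vanishes on $Z$, a contradiction. ∎

The second lemma shows that a constant number of movable leaders is enough.

**Lemma 4.** Let $d>24$ be an integer, and let $S\subseteq\Gamma\setminus\Gamma_0$ with $|S|\le Cd^2$. Suppose that each of $A_1,\dots,A_{22}$ meets every 12 consecutive positions of some interval of at least $d-1$ positions. Then there are $j_r\in A_r$ with $S\cap N_{j_1}\cap\dots\cap N_{j_{22}}=\emptyset$.

**Proof.** Let $m$ be the largest power of 2 with $12m\le d-1$. Then $m\ge2$ and $d\le24m$, so $|S|\le576Cm^2$. Shrink each $A_r$ to $m$ elements, one from each of $m$ consecutive blocks of 12 positions.

For $\lambda\in S$, let $\delta_r(\lambda)$ be the fraction of $j\in A_r$ with $\lambda\in N_j$. Successive elements of $A_r$ are less than 24 apart, $m$ is even, and $\lambda\notin\Gamma_0$. Hence $\delta_r(\lambda)\le1/2$.

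We claim that for every power of two $h$,
$$\#\{\lambda\in S:\delta_r(\lambda)\ge2/h\}\le576Ch^3. \tag{4}$$
For $h>m$ this follows from the bound on $|S|$. For $h\le m$, split $A_r$ into groups of $h$ successive elements. In a given group, let $z_\lambda$ count the positions $j$ with $\lambda\in N_j$. Theorem 1(d) gives
$$\sum_{\lambda\in S}\binom{z_\lambda}2\le\binom h2\cdot12Ch\le6Ch^3 .$$
If $\delta_r(\lambda)\ge2/h$, then $z_\lambda$ averages at least 2 over the groups, so $\binom{z_\lambda}2\ge z_\lambda-1$ averages at least 1. Averaging the displayed inequality proves (4).

Sort the $\lambda$ with $\delta_r(\lambda)>0$ into the ranges $2^{-i-1}<\delta_r(\lambda)\le2^{-i}$, $i\ge1$, and apply (4) with $h=2^{i+2}$. Since $C=11$,
$$\sum_{\lambda\in S}\delta_r(\lambda)^{22}\le\sum_{i\ge1}576C\,2^{3i+6}\,2^{-22i}=\frac{405504}{2^{19}-1}<1 .$$

Choose the $j_r\in A_r$ independently and uniformly. By the arithmetic–geometric mean inequality, the expected size of $S\cap N_{j_1}\cap\dots\cap N_{j_{22}}$ is
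$$\sum_{\lambda\in S}\prod_{r=1}^{22}\delta_r(\lambda)\le\frac1{22}\sum_{r=1}^{22}\sum_{\lambda\in S}\delta_r(\lambda)^{22}<1 .$$
So some choice makes this set empty. ∎

A *section* is a pair of nodes $(a,\sigma),(b,\tau)$ of $D$ with $a<b$. A *piece* of the section is a path $X$ between these nodes. Its *trace* is $W(X)\subseteq\{a+1,\dots,b\}$. A section is *rich* if its pieces have more than $n$ distinct traces.

Let $X,X'$ be pieces of one section. A *skew gap* is a pair $\alpha<\beta$ of consecutive elements of $W(X)\cup W(X')$ such that $|X\cap U_\alpha|\ne|X'\cap U_\alpha|$. Its length is $\beta-\alpha$.

Every $\alpha\in W(X)\setminus W(X')$ is an end of a skew gap. Indeed, the function $i\mapsto|X\cap U_i|-|X'\cap U_i|$ is zero at $a$ and $b$ and changes only at elements of $W(X)\cup W(X')$. It does change at $\alpha$, so it is nonzero at $\alpha-1$ or at $\alpha$.

The *span* of a rich section is the greatest length of a skew gap, over all pairs of its pieces.

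**Lemma 5.** Among any $n+1$ pieces with distinct traces in a section of span $d$, some piece $X$ satisfies $|N(W(X))\setminus\Gamma_0|\le e$. Here $e=0$ if $d\le24$, and $e=Cd^2$ otherwise.

**Proof.** Put $S(X)=N(W(X))\setminus\Gamma_0$. We show by induction that every nonempty subfamily $\mathcal F$ of the given pieces satisfies
$$\sum_{X\in\mathcal F}|S(X)|\le\Big|\bigcup_{X\in\mathcal F}S(X)\Big|+(|\mathcal F|-1)e. \tag{5}$$
This is clear for one piece. Otherwise choose a position $\alpha$ occupied by some but not all members, and split $\mathcal F$ accordingly.

Let $\lambda\in S(X)\cap S(X')$, where $X$ occupies $\alpha$ and $X'$ does not. Since $\alpha$ is an end of a skew gap, $\lambda\in N_\alpha\cap N_j$ for some $j$ with $0<|j-\alpha|\le d$. By Theorem 1(d), at most $Cd^2$ values $\lambda$ have this property. If $d\le24$, none of them lies outside $\Gamma_0$. So the unions for the two subfamilies share at most $e$ elements, and (5) follows.

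For all $n+1$ pieces, the right side of (5) is at most $n+ne<(n+1)(e+1)$. Hence some $|S(X)|\le e$. ∎

### 3.3 Algorithm and main theorem

Put $q=2\gamma(3)+45$, an absolute constant.

**Exact Leader Algorithm**

*Step 0.* Input a 3-distant tree. Find a spine and build the pruned digraph $D$.

*Step 1.* For each section, store all its traces if it is not rich, and any $n+1$ of them if it is rich.

*Step 2.* For each set $Q$ that is a union of at most $q$ stored traces and single positions, look for one source–sink path $Z$ with $W(Z)\supseteq Q$. If one is found and it is a leader set, output it and stop.

*Step 3.* Output $Z\cup\{v_1\}$ for any source–sink path $Z$.

**Theorem 3.** The algorithm finds a minimum leader set of every 3-distant tree in polynomial time. In particular, it does so for every lobster.

**Proof.** There are $O(n^2)$ sections. Whether a section has a piece that occupies some prescribed positions and avoids others is a reachability question in $D$. So a depth-first search, deciding the positions from left to right, lists distinct traces with polynomial delay. Step 2 makes $n^{O(q)}$ reachability and rank tests. The running time is therefore polynomial.

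A set output in Step 2 is a leader set of size $\ell_0$, so it is minimum. If $\ell(T)=\ell_0+1$, Step 3 is correct by Theorem 1(b). Assume now that $\ell(T)=\ell_0$. By (∗∗) and Theorem 1(b), it suffices to find a set $Q$ considered in Step 2 such that
$$N(Q)=\emptyset\quad\text{and some admissible set of size $\ell_0$ occupies all of $Q$.} \tag{6}$$

*Cutting into sections.* By (∗∗) and Theorem 1(b), some source–sink path $\Pi$ has $N(W(\Pi))=\emptyset$. For each $\lambda\in\Gamma_0$ choose $i\in W(\Pi)$ with $\lambda\notin N_i$. Let $Q_0$ be the set of chosen positions. Then $|Q_0|\le\gamma$ and $N(Q_0)\cap\Gamma_0=\emptyset$.

Removing the arcs at the positions in $Q_0$ leaves at most $\gamma+1$ subpaths of $\Pi$. Traverse each from the left, and cut it whenever the section since the last cut, or since its start, first becomes rich. This divides the subpath into rich sections and at most one remainder that is not rich. Each of these rich sections, without its last arc, either has no arcs or is not rich.

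If at most 22 rich sections arise in total, then $W(\Pi)$ is a union of at most $\gamma+(\gamma+1)+2\cdot22=q$ stored traces and single positions. So $Q=W(\Pi)$ satisfies (6).

Otherwise take 23 of the rich sections. Number them $0,\dots,22$ so that section 0 has the smallest span $d$. Apply Lemma 5 to pieces with the stored traces of section 0. This gives a piece $X$; put $S=N(W(X))\setminus\Gamma_0$. Let $Z_0$ be the path obtained from $\Pi$ by using $X$ in section 0. If $d\le24$, then $S=\emptyset$, and $Q=Q_0\cup W(X)$ satisfies (6). So let $d>24$. Then $|S|\le Cd^2$.

*Choosing new positions.* Each section $r\ge1$ has pieces $X_r,X_r'$ with a skew gap $\alpha_r<\beta_r$ of length at least $d$. Name them so that
$$|X_r'\cap U_{\alpha_r}|<|X_r\cap U_{\alpha_r}|. \tag{7}$$
Let $Z_r'$ be the path obtained from $Z_0$ by using $X_r'$ in section $r$. Lemma 3, applied to $Z_r'$ and this gap, gives a set $A_r$. Lemma 4 gives positions $j_r\in A_r$ such that
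$$Q=Q_0\cup W(X)\cup\{j_1,\dots,j_{22}\}$$
has $N(Q)=\emptyset$. This set is considered in Step 2.

*Occupying the new positions.* Start from $Z_0$ and modify sections $1,\dots,22$ in their right-to-left order along the spine. Suppose that we have reached section $r$, which ends in layer $b$. The current set is admissible, has size $\ell_0$, and agrees with $Z_0$ on $U_b$.

Replace its piece in section $r$ by $X_r$. Its intersection with $U_b$ remains valid, with the same size and state. By Lemma 2 the resulting set $Z$ is admissible. By Lemma 3, so is
$$(Z_r'\cap U_{\alpha_r})\cup\{v_{j_r}\}\cup(Z\setminus U_{\alpha_r}).$$
By (7) this set has size at most $\ell_0$, hence exactly $\ell_0$. It occupies $j_r$ and differs from the current set only within section $r$. Make it the current set and continue.

The final set occupies all of $Q$, which proves (6). ∎

### 3.4 Two examples

Take the path on 33 vertices as its own spine. Its only eigenvalue in $\Lambda_3$ is 1, and the corresponding eigenvector vanishes exactly at the $v_i$ with $i\equiv2\pmod3$. So $\{v_1\}$ and $\{v_6\}$ are both minimum admissible sets. Only the first is a leader set, since the eigenvector $x(v_i)=\cos((2i-1)\pi/22)$ vanishes at $v_6$. Thus the choice made in Step 2 matters.

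Next take a spine on 11 vertices and attach two leaves to $v_6$. An admissible set must contain one of these leaves. One suffices, because the eigenvalues of a pendant path with five vertices have algebraic degree 5 and so lie outside $\Lambda_3$. However, those five eigenvalues lie in $N_6$. Hence $\ell_0=1$ and $\ell(T)=2$, so Step 3 is also needed.

## 4. Trees with Unbounded $k$

### 4.1 An approximation algorithm

**Theorem 4.** For every tree $T$, a leader set of size at most $2\ell(T)$ can be found in polynomial time.

**Proof.** Root $T$ anywhere, and let $T_v$ be the vertex set of the subtree at $v$. By a *support* we mean the support of an eigenvector. Let $\kappa(U,Z)$ be the least number of vertices that must be added to $Z$ to meet every support contained in $U$. We have $\kappa(U,Z)=0$ exactly when $Z\cup(V\setminus U)$ is a leader set. So in polynomial time we can decide whether $\kappa(U,Z)$ is 0, 1 or larger, and find the required vertex when it is 1.

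Start with $Z=\emptyset$. While $\kappa(V,Z)\ge2$, choose a deepest vertex $v$ with $\kappa:=\kappa(T_v,Z)\ge2$. For each two-element set $Y\subseteq T_v$, construct a set $Z_Y$ as follows.

1. Let $Z_1$ consist of $Z$, $Y$, $v$, and the parent of $v$ if there is one. Start with $Z_Y=Z_1$. Every child $u$ of $v$ has $\kappa(T_u,Z_1)\le1$.
2. For each child $u$ with $\kappa(T_u,Z_1)=1$, add the required vertex and $u$ itself.
3. Join two of the other children $u,u'$ if $\kappa(T_u\cup T_{u'},Z_1)\ge1$. As in the usual approximation for vertex cover, take a maximal matching of this graph and add all matched children.

We claim that $Z_Y$ meets every support in $T_v$. Suppose that an eigenvector $x$ is supported in $T_v$ and vanishes on $Z_Y$. For each child $u$, let $x^{(u)}$ equal $x$ on $T_u$ and zero elsewhere. Recall that $x(v)=0$. If also $x(u)=0$, then $Lx^{(u)}=\lambda x^{(u)}$. In that case $x^{(u)}=0$, because $Z_Y$ meets every support in $T_u$.

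So $x$ is nonzero at some child. By the equation at $v$, it is nonzero at two children $u,u'$. Neither was added in step 2 or 3. But $x(u')x^{(u)}-x(u)x^{(u')}$ is an eigenvector vanishing on $Z_1$, so $u$ and $u'$ are joined. This contradicts maximality and proves the claim.

Let $Y^*\subseteq T_v$ be a set of $\kappa$ vertices attaining $\kappa(T_v,Z)$, and consider a pair $Y\subseteq Y^*$. Then $Y^*\setminus Y$ meets each $T_u$ used in step 2 and each matched union $T_u\cup T_{u'}$. These sets are disjoint, so there are at most $\kappa-2$ of them. Hence
$$|Z_Y\setminus Z|\le4+2(\kappa-2)=2\kappa .$$

Replace $Z$ by the smallest $Z_Y$ and repeat. No vertex $v$ is chosen twice. When $\kappa(V,Z)\le1$, add the required vertex, if any. The result is a leader set.

After the round at $v$, every eigenvector that vanishes on $Z$ vanishes on $T_v$. Otherwise, since it is zero at $v$ and at the parent of $v$, its restriction to $T_v$ would extend by zero to an eigenvector whose support misses $Z$. Thus the supports counted by $\kappa$ in different rounds, and in the final step, lie in disjoint sets of vertices. A minimum leader set meets all these supports, so the values of $\kappa$ sum to at most $\ell(T)$. ∎

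### 4.2 Hardness

We use two known results. Minimum vertex cover is NP-hard for graphs of maximum degree 3 [14]. For every $\varepsilon>0$ there is a $\Delta$ such that approximating it within $2-\varepsilon$ on graphs of maximum degree $\Delta$ is Unique-Games-hard [15], where we allow randomized reductions. A proof of the Unique Games Conjecture has been announced in [16]; the statement below does not depend on it.

**Theorem 5.** Finding a minimum leader set of a spider is NP-hard. For every fixed $\varepsilon\in(0,1)$, approximating it within $2-\varepsilon$ is Unique-Games-hard.

**Proof.** We first recall the divisibility criterion of Dai, Yu and Xie [6, Proposition 4 and Theorem 4]. For a leg $B$ with $m$ vertices, the eigenvalues of $L_B$ are
$$2-2\cos\frac{(2j-1)\pi}{2m+1},\qquad1\le j\le m .$$
Each eigenvector of $L_B$ is nonzero next to the center. Legs with $m$ and $m'$ vertices have a common eigenvalue exactly when $\gcd(2m+1,2m'+1)>1$. In that case a combination of the two eigenvectors is an eigenvector of $L$ supported in the two legs.

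Let $G$ be a nonempty graph without isolated vertices, with maximum degree at most a fixed $\Delta$. Label its edges with the first $|E(G)|$ odd primes. For each vertex $u$ of $G$, define $m_u$ so that $2m_u+1$ is the product of the labels at $u$. Let $T$ be the spider with a leg of $m_u$ vertices for each $u$. Since $\Delta$ is fixed, $T$ has polynomial size. Two legs have a common eigenvalue exactly when the corresponding vertices of $G$ are adjacent.

The legs that meet a leader set $Z$ therefore form a vertex cover of $G$ of size at most $|Z|$.

Conversely, take the leaves of the legs in a vertex cover, and let $Lx=\lambda x$ with $x$ zero at these leaves. Then $x$ vanishes on these legs and at the center. No two of the other legs share an eigenvalue, so $x$ is nonzero on at most one of them. The equation at the center makes $x$ zero at the first vertex of that leg, and hence on all of it. So $x=0$, and the chosen leaves form a leader set.

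Thus $\ell(T)$ is the vertex cover number of $G$, and the reduction preserves approximation ratios. ∎

## 5. Conclusion

In a $k$-distant tree, finitely many eigenvalues account for all MPCSs that miss an end of the spine. For fixed $k$, this determines the minimum number of leaders to within one in polynomial time. For $k\le3$ a minimum leader set can be found exactly, which settles the lobster problem of [10]. For arbitrary trees the ratio 2 is achievable, and any smaller constant is Unique-Games-hard.

We have not decided whether the exact problem is polynomial for fixed $k\ge4$. Apart from numerical constants, the restriction $k\le3$ enters only in Lemma 3, where the zeros of the crossing solutions must not cover a long stretch of the spine.
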